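# An Almost Linear Time Gauss Transform at Sampled Targets for Nonlinear Filtering in Every Dimension and at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**—With additive Gaussian state noise, an auxiliary marginal particle filter draws $N$ particles from a mixture of $N$ Gaussians with a common covariance, and must then evaluate that mixture at every particle. Fast Gauss transforms lose their advantage as the dimension $D$ grows, and for arbitrary evaluation points essentially quadratic time is necessary under the strong exponential time hypothesis. We show that the problem posed by the filter is easier. If each point is drawn from the mixture and the index of its component is known, then all $N$ values can be computed in expected time $DN^{1+o(1)}$, with root mean square error $(\ln N)^{-1/4+o(1)}$ in their logarithms. This holds in every dimension, at every noise level, and for all means and weights. The proof combines a dimension-free truncation bound for the Hermite expansion of the log-density with a sampling tree shared by the particles. Consequently, the weights of one filtering step can be computed in almost linear time with vanishing total variation error, provided that the proposal has bounded $\chi^2$ divergence from the predictive density and the effective sample size is proportional to $N$. The results are asymptotic and the constants are large.

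**Index Terms**—Fast Gauss transform, Hermite expansion, high-dimensional algorithms, kernel density estimation, marginal particle filter.

## I. INTRODUCTION

Consider a hidden state $x_k\in\mathbb R^D$ that evolves as

$$x_k=f(x_{k-1})+Q^{1/2}Z_k\tag{1}$$

where $Q$ is positive definite and the $Z_k$ are independent standard normal vectors. Given measurements $z_k$ with likelihood $p(z_k|x_k)$, the posterior is propagated by the Chapman–Kolmogorov equation and Bayes' rule:

$$p(x_k|z_{1:k-1})=\int p(x_k|x_{k-1})\,p(x_{k-1}|z_{1:k-1})\,dx_{k-1}\tag{2}$$

$$p(x_k|z_{1:k})\propto p(z_k|x_k)\,p(x_k|z_{1:k-1}).\tag{3}$$

The marginal particle filter (MPF) [2] applies importance sampling directly to (3). With $N$ particles, (2) becomes a mixture of $N$ Gaussians, and in the auxiliary MPF the proposal is another such mixture. Evaluating them at the new particles takes $O(DN^2)$ operations. Mittelman and Miller [1] sought a cost linear in $N$ that would remain manageable in high dimension, by replacing the fast Gauss transform (FGT) [3] with the improved FGT (IFGT) [4]. They tightened its error bounds and observed that low truncation orders were enough in their experiments. Their bounds control an additive error in terms of the cluster radius, and leave open the cost of a given relative accuracy when $D$ grows.

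The general methods for kernel density estimation (KDE) do not settle this question. The guarantees for series expansions require restrictions on the dimension or on the diameter of the data [3]–[5]. Hashing [6], [7] gives query time $D\mu^{-0.173-o(1)}$, where $\mu$ is a lower bound on the density divided by the peak of the kernel. At a sampled particle, however, this ratio is $e^{-(1/2+o(1))D}$ when $D/\ln N\to\infty$, so the bound is worse than direct summation. Additive guarantees such as [10] are uninformative for the same reason. The $N^{1.173+o(1)}$ algorithms for kernel matrices [8], [9] require the targets to coincide with the sources. For arbitrary targets and $D/\ln N\to\infty$, the strong exponential time hypothesis implies that time $N^{2-o(1)}$ is needed, even to approximate all the values within a polynomial factor [9], [11].

A filter does not use arbitrary targets. It draws them from its proposal mixture, and it knows which component produced each one. We prove that these two facts suffice to evaluate that mixture in expected time $DN^{1+o(1)}$, with a relative error that tends to zero in probability at each target. Nothing is assumed about the dimension, the noise level, the sources, or their positive weights. The exponent of $N$ is optimal, since the input has size $DN$. We know of no earlier almost linear bound for this problem that holds in all dimensions.

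The proof has three parts.

1. **Truncation.** Around the source that generated a target, the *logarithm* of the mixture is approximated in mean square by a polynomial of degree about $(\ln N)^{3/4}$. The closest earlier result is that of Gatmiry, Kelner, and Lee [12], who approximate the score by piecewise polynomials of polylogarithmic degree. We need degree $o(\ln N)$. Our proof uses a noise-splitting argument suggested by sample amplification [14].
2. **Shared evaluation.** Each source receives an auxiliary target, generated along a common tree, and the mixture is evaluated accurately near all of these at once. The construction draws on the structured filters of near neighbor search [15], [16], on Gaussian coding by increments [17], and on the Poisson representation of Li and El Gamal [18].
3. **Extrapolation.** Richardson extrapolation in a correlation parameter transfers these values to the actual targets, without forming any polynomial coefficients. Linear combinations of noise operators are also used in [19].

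Section II gives the background. Section III states the main theorem and applies it to the MPF, where the evaluation of (2) needs an additional divergence condition. Section IV proves the truncation bound, and Section V gives the algorithm and its parameters. Section VI examines two examples, and Section VII concludes.

## II. BACKGROUND

Throughout, $L=\ln N$, and $C$ denotes an absolute constant that may change from line to line. Real arithmetic, elementary functions, rounding, and scalar uniform or normal draws have unit cost.

### A. KDE at Sampled Targets

We work in coordinates in which the noise covariance is the identity $I_D$. The sources are arbitrary, so this covers every noise level. Let $\phi$ be the standard normal density on $\mathbb R^D$. For sources $s_1,\dots,s_N$ and positive strengths $q_j$ that sum to one, the Gauss transform is

$$G_q(t)=\sum_{j=1}^N q_j\,\phi(t-s_j).\tag{4}$$

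A *sampled target* for $q$ is a pair $(I,T)$ in which the *label* $I$ has law $q$ and $T=s_I+Z$, with $Z$ standard normal and independent of $I$. Put $\Delta_{ij}=s_j-s_i$ and

$$e_{ij}(z)=\frac{q_j}{q_i}\,e^{z\cdot\Delta_{ij}-\|\Delta_{ij}\|^2/2},\qquad F_i=\sum_j e_{ij},\qquad \psi_i=\ln F_i .\tag{5}$$

Then $F_i\ge1$ and $G_q(s_i+z)=q_i\phi(z)e^{\psi_i(z)}$, so the task is to compute $\psi_I(Z)$.

The posterior probability of label $j$ at the point $s_i+z$ is $e_{ij}(z)/F_i(z)$. In particular, the true label has posterior probability $e^{-\psi_I(Z)}$. The labels with posterior probability below $x$ have total posterior mass at most $Nx$, and hence

$$\Pr\{\psi_I(Z)>L+x\}\le e^{-x}.\tag{6}$$

We also need a bound on the spread of the posterior. Observe $s_I+\sigma Z$, and draw $J$ from the resulting posterior, conditionally independently of $I$. Then $J$ has law $q$. If $\phi_i$ is the density of $\mathcal N(s_i,\sigma^2I_D)$, then

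$$\Pr\{I=i,J=j\}=\int\frac{q_i\phi_i\,q_j\phi_j}{\sum_m q_m\phi_m}\le\int\sqrt{q_i\phi_i\,q_j\phi_j}=\sqrt{q_iq_j}\;e^{-\|\Delta_{ij}\|^2/8\sigma^2}.$$

Since $(\sum_j\sqrt{q_j})^2\le N$, we have

$$\Pr\{\|\Delta_{IJ}\|^2>8\sigma^2(L+x)\}\le e^{-x}.\tag{7}$$

### B. Hermite Expansions

Let $\psi$ be smooth with bounded first and second derivatives, as each $\psi_i$ is. Write $\psi=\sum_{n\ge0}\psi^{(n)}$ for its orthogonal decomposition under $\phi$ into Hermite components of total degree $n$. For $0\le\rho\le1$, put $\bar\rho=\sqrt{1-\rho^2}$ and $U_\rho\psi(z)=\mathbb E\,\psi(\rho z+\bar\rho Z)$. We use the standard identities

$$U_\rho\psi=\sum_n\rho^n\psi^{(n)},\qquad \mathbb E\|\nabla^2\psi(Z)\|_F^2=\sum_n n(n-1)\,\mathbb E\,\psi^{(n)}(Z)^2\tag{8}$$

where $\|\cdot\|_F$ is the Frobenius norm and $0^0=1$.

### C. Sampling From a Shared List

Let $\xi_1,\xi_2,\dots$ be independent with law $\gamma$, and let $\tau_1<\tau_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. Given a probability measure $P$ with density $\Lambda>0$ relative to $\gamma$, let $b$ minimize $\tau_b/\Lambda(\xi_b)$. Then [18]

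$$\xi_b\sim P,\qquad \mathbb E[b\,|\,\xi_b]\le1+\Lambda(\xi_b).\tag{9}$$

To see this, note that the points $(\xi_n,\tau_n/\Lambda(\xi_n))$ form a Poisson process with intensity $P\times$ Lebesgue measure. Its lowest point has a location with law $P$ and an independent unit exponential height $x$. Given this point, the expected number of earlier arrivals is at most $\tau_b=x\Lambda(\xi_b)$.

Since $\int\Lambda^{-1}dP=1$, (9) also gives $\mathbb E[b/\Lambda(\xi_b)]\le2$.

## III. NONLINEAR FILTERING

### A. The Marginal Particle Filter

Fix one time step. Let $s_j$ be the image under $f$ of the $j$th old particle, and let $w_j>0$ be its normalized weight. The predictive density is $G_w$ and the proposal is $G_\lambda$, for a positive probability vector $\lambda$. In [2], $\lambda_j\propto w_j\,p(z_k|s_j)$. In [1], the last factor is replaced by a Monte Carlo average of the likelihood over the $j$th component. We condition on the sources, $w$, and $\lambda$.

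The filter draws $N$ sampled targets $(I_n,T_n)$ for $\lambda$ and gives them the normalized weights

$$w_n^+\propto p(z_k|T_n)\,\frac{G_w(T_n)}{G_\lambda(T_n)}.\tag{10}$$

Its effective sample size is $N_{\rm eff}=1/\sum_n(w_n^+)^2$.

### B. Reducing the Computational Complexity

**Theorem 1:** Let $L^{-1/12}\le\theta\le1/4$. For any $D$, any sources, and any positive strengths $q$ summing to one, Algorithm 2 has expected preprocessing time at most $CDN^{1+C\theta}$. It answers a query $(i,t)$ with a positive number $\hat G_q(i,t)$ in time at most $CDN^{C\theta}$. If $(I,T)$ is a sampled target for $q$, independent of the preprocessing, then

$$\left(\mathbb E\,\ln^2\frac{\hat G_q(I,T)}{G_q(T)}\right)^{1/2}\le\varepsilon\triangleq C\theta^{-3}L^{-1/4}.\tag{11}$$

For large $N$ we may take $\theta=1/\ln L$. Then $N$ targets are processed in expected time $DN^{1+o(1)}$, and $\varepsilon=O((\ln\ln N)^3/(\ln N)^{1/4})$. Only the marginal law of each target matters, so randomized quasi-Monte Carlo targets with that law are covered.

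The theorem applies directly to the denominator of (10). It therefore also gives the weights of any importance sampler with proposal (4) whose target density can be evaluated pointwise. The theorem is proved in Section V, and we first derive two consequences.

**Corollary 1:** Under the assumptions of Theorem 1, let $h_1,\dots,h_N\in[-1,1]$ be given at preprocessing. The posterior expectation $H(T)=\sum_jq_jh_j\phi(T-s_j)/G_q(T)$ can be computed at the same cost with root mean square error at most $9\varepsilon$.

*Proof:* Put $c=\sum_jq_j(2+h_j)$ and $q'_j=q_j(2+h_j)/c$. Then $2+H=cG_{q'}/G_q$. Since $q\le3q'$, using labels with law $q$ in the algorithm for $q'$ multiplies its mean square error bound by at most three. Estimate the ratio and clip it to $[1,3]$. The error is at most $3(1+\sqrt3)\varepsilon$. ∎

**Corollary 2:** Let $\theta$ and $\varepsilon$ be as in Theorem 1, let $\chi=\int G_\lambda^2/G_w$, and let $1/N\le\delta\le1/4$. With $N$ likelihood evaluations and expected time $CDN^{1+C\theta}$, one can compute normalized weights $\tilde w_n$ that satisfy

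$$\sum_n|\tilde w_n-w_n^+|\le C\sqrt{\delta N/N_{\rm eff}}\tag{12}$$

with probability at least $1-\sqrt{10\chi\varepsilon/\delta^3}$.

*Proof:* Put $\beta=G_w/G_\lambda$ and $\nu=(w+\lambda)/2$, so that $1+\beta=2G_\nu/G_\lambda$. Let $\hat\beta=\max(0,2\hat G_\nu/\hat G_\lambda-1)$, and let $d$ be the absolute error in $\ln(\hat G_\nu/\hat G_\lambda)$ at one particle. Since $\lambda\le2\nu$, we have $\mathbb Ed\le(1+\sqrt2)\varepsilon$.

Call the particle accurate if $2d(1+1/\beta)\le\delta$. This implies $|\hat\beta-\beta|\le(1+\beta)(e^d-1)\le\delta\beta$. Since $\mathbb E[1/\beta]=\chi\ge1$, the Markov and Cauchy–Schwarz inequalities bound the probability of inaccuracy by

$$\sqrt{2/\delta}\;\mathbb E\sqrt{d(1+1/\beta)}\le\sqrt{10\chi\varepsilon/\delta}.$$

Thus, with the stated probability, at most $m=\lceil\delta N\rceil$ particles are inaccurate.

Form the numbers $p(z_k|T_n)\hat\beta_n$, cap them at their $2m$th largest value $\Theta$, and normalize. (If they all vanish, use uniform weights.) This procedure is scale invariant, so for the analysis we may divide the numbers by the exact normalizing constant of (10).

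At least $m$ of the $2m$ largest are accurate, which gives $m(\Theta/2)^2\le1/N_{\rm eff}$. At most $3m$ particles are inaccurate or among the $2m$ largest. Their contribution to the $\ell_1$ error is at most

$$3m\Theta+\sqrt{3m/N_{\rm eff}}\le8\sqrt{m/N_{\rm eff}}.$$

The others contribute at most $\delta$, and normalization at most doubles the error. ∎

If $\chi$ and $N/N_{\rm eff}$ are bounded, the choices $\theta=1/\ln L$ and $\delta=\varepsilon^{1/4}$ make the error tend to zero in probability. By Cauchy–Schwarz, $\chi\le\sum_j\lambda_j^2/w_j$. For the proposals of [1] and [2], this is at most the ratio of the supremum to the infimum of the likelihood. That ratio is finite, for instance, in the wrapped Cauchy tracking model of [1].

Corollary 2 concerns the cost of one step. It does not reduce the number of particles that a model requires, and the computed weights need not be unbiased.

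## IV. NEW ERROR BOUNDS FOR THE TRUNCATED EXPANSION

Let $\mu(t)$ and $\Sigma(t)$ be the mean and covariance of $s_I$ given $T=t$. Differentiation gives $\nabla\mu=\Sigma$ and $\nabla^2\psi_i(z)=\Sigma(s_i+z)$.

The quantity $\mathbb E\|\Sigma(T)\|_F^2$ is minus the derivative of the minimum mean square error with respect to the signal-to-noise ratio. Its usual bound by the fourth moment of the estimation error [13] gives $O(L^2)$ here. That would require a truncation order of at least $L$, which is too large for our purpose. The next theorem gains a factor $\sqrt L$ at every noise level.

**Theorem 2:** For a sampled target, in any dimension and for any sources and strengths,

$$\mathbb E\|\Sigma(T)\|_F^2\le16(L+2)^{3/2}.\tag{13}$$

Consequently, the error due to truncation after order $p\ge1$ satisfies

$$\mathbb E\Big(\sum_{n>p}\psi_I^{(n)}(Z)\Big)^2\le\frac{16(L+2)^{3/2}}{p^2}.\tag{14}$$

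*Proof:* Let $Z'$ be an independent standard normal vector, and put

$$Y=T+Z',\qquad\zeta=(Z-Z')/\sqrt2 .$$

Then $\zeta$ is standard normal and independent of $(I,Y)$, and $T=(s_I+Y)/2+\zeta/\sqrt2$. Define

$$d=\mathbb E[s_I|Y]-s_I,\qquad\Phi=\|s_I-\mu(T)\|^2 .$$

The vector $d$ is a function of $(I,Y)$. Gaussian integration by parts in $\zeta$ therefore gives

$$\mathbb E[(\zeta\cdot d)\,\Phi]=-\sqrt2\;\mathbb E\big[d\cdot\Sigma(T)(s_I-\mu(T))\big].$$

On the right, condition on $(T,Z')$. This fixes $\mathbb E[s_I|Y]$, while $s_I-\mu(T)$ has conditional mean zero and covariance $\Sigma(T)$. Hence

$$\mathbb E[(\zeta\cdot d)\,\Phi]=\sqrt2\;\mathbb E\|\Sigma(T)\|_F^2 .\tag{15}$$

The observation $Y$ has noise variance $\sigma^2=2$, so (7) gives

$$\mathbb E(\zeta\cdot d)^2=\mathbb E\|d\|^2=\tfrac12\mathbb E\|\Delta_{IJ}\|^2\le8(L+2).$$

Jensen's inequality and (7), now with $\sigma=1$, give

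$$\mathbb E\Phi^2\le\mathbb E\|\Delta_{IJ}\|^4\le64(L+2)^2.$$

Applying Cauchy–Schwarz to (15) proves (13). Then (14) follows from (8), because $n(n-1)\ge p^2$ for $n>p$. ∎

The truncated expansion has $\binom{D+p}{p}$ coefficients. The following proposition, proved in Appendix I, lets us avoid computing them.

**Proposition 1:** Let $0<\theta<1$ and $p\ge1$. For $m=0,\dots,p$, put

$$\rho_m=\frac{m\theta}{p},\qquad c_m=\prod_{l\ne m}\frac{1-\rho_l}{\rho_m-\rho_l}.\tag{16}$$

Then $\sum_m|c_m|\le(2e/\theta)^p$. The numbers $\kappa_n=\sum_mc_m\rho_m^n$ equal one for $n\le p$ and lie in $[0,1]$ for all $n$.

By (8), the operator $\sum_mc_mU_{\rho_m}$ multiplies the component of degree $n$ by $\kappa_n$. Orthogonality and (14) now give

$$\mathbb E\Big(\psi_I(Z)-\sum_{m=0}^pc_mU_{\rho_m}\psi_I(Z)\Big)^2\le\frac{16(L+2)^{3/2}}{p^2}.\tag{17}$$

It remains to estimate $U_\rho\psi_I(Z)$ for $\rho\le\theta$. This is an average over points $\rho Z+\bar\rho A$, where $A$ is a standard normal vector that the algorithm may generate for itself. The vectors used by different sources need not be independent.

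## V. THE ALGORITHM AND THE CHOICE OF ITS PARAMETERS

### A. Parameters and Clustering

All parameters are determined by $N$ and $\theta\in[L^{-1/12},1/4]$:

$$r=4\sqrt L,\qquad R=18r/\theta^2,\qquad \eta=N^{-6\theta^2},\qquad \Gamma=N^{18\theta},\qquad p=\lceil\theta^3L\rceil,$$

$$K=\Big\lceil\frac{R^2}{\theta L}\Big\rceil,\qquad B=\Big\lceil\frac{KN^\theta}{\eta}\Big\rceil,\qquad S=\frac{2^{K+1}\Gamma}{\eta^4},\qquad M=\Big\lceil\frac{2\Gamma^2}{\eta^2}\Big\rceil.\tag{18}$$

Here $r$ is a cutoff distance and $R$ is a cluster radius. The tree has depth $K$ and branching number $B$. Since $\theta\ge L^{-1/12}$, we have $K\le CL^{5/12}$ and $(1+\ln B)^K\le CN^\theta$, and every fixed power of $L$ is $O(N^{\theta^2})$. Thus $B$, $S$, $M$, and $1/\eta$ are at most $CN^{C\theta}$. Also, $\eta\ge1/N$.

The next proposition adapts known constructions [20]–[22] and is proved in Appendix II.

**Proposition 2:** In time $CDN^{1+C\theta}$ one can construct at most $CN^{5\theta}$ random partitions of the sources, with the following properties. Every cell lies within distance $R$ of a specified center. Each source $i$ is assigned one of the cells containing it, called its *home cell*. For each $i$, with probability at least $1-2/N$, the home cell contains every $j$ with $\|\Delta_{ij}\|\le r$.

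### B. One Preprocessing Round

---

**Algorithm 1: One round**

- Construct the partitions of Proposition 2.
- Independently for $l=1,\dots,K$, draw $\xi_{l,1},\dots,\xi_{l,B}$ from $\mathcal N(0,I_D/K)$ and the first $B$ arrival times $\tau_{l,b}$ of a unit-rate Poisson process. Draw independent uniform variables $\omega_1,\dots,\omega_N$ on $(0,1)$.
- A node of depth $l\le K$ is a word $v=(b_1,\dots,b_l)\in\{1,\dots,B\}^l$, with prefixes $v_1,\dots,v_l$. Put $y(v)=\sum_{m\le l}\xi_{m,b_m}$ and $n(v)=b_1b_2\cdots b_l$.
- **For** each cell and each of its members $j$, let $u_j$ be $s_j$ minus the center of the cell, and define

$$\Lambda_j(v)=e^{y(v)\cdot u_j-\frac{l}{2K}\|u_j\|^2},\qquad\alpha_j(v)=\min\Big\{1,\;SNq_j\min_{1\le m\le l}\frac{\Lambda_j(v_m)}{n(v_m)}\Big\}.$$

  In this cell's copy of the tree, store $j$ at every node with $\omega_j\le\alpha_j(v)$.
- **For** each source $i$, working in its home cell:
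  - At each level, choose $b_l\le B$ to minimize $\tau_{l,b}\,e^{-\xi_{l,b}\cdot u_i}$. Let $v$ be the resulting leaf, and record the *anchor* $A_i=y(v)-u_i$.
  - Give each $j$ stored at $v$ the weight $e_{ij}(A_i)/\alpha_j(v)$.
  - Record the total weight $\Omega_i$, and $M$ independent indices $j_1,\dots,j_M$ drawn in proportion to the weights.

---

Division by the inclusion probability $\alpha_j(v)$ is the Horvitz–Thompson correction, as in hashing-based KDE [6]. The record of source $i$ defines the function

$$\hat F_i(z)=\frac{\Omega_i}{M}\sum_{m=1}^M\mathbf 1\{\|\Delta_{ij_m}\|\le r\}\,e^{(z-A_i)\cdot\Delta_{ij_m}},\tag{19}$$

with $\hat F_i=0$ if the leaf is empty. Let $\hat\psi_i$ be $\ln\hat F_i$ clipped to $[0,2L]$.

**Theorem 3:** With the parameters (18), one round takes expected time at most $CDN^{1+C\theta}$. Let $(I,s_I+Z)$ be an independent sampled target. The round can be coupled with a standard normal vector $A$, independent of $(I,Z)$, so that for each $\rho\in[0,\theta]$,

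$$\mathbb E\big(\hat\psi_I(\rho Z+\bar\rho A_I)-\psi_I(\rho Z+\bar\rho A)\big)^2\le CL^2\eta.\tag{20}$$

*Proof:*

*1) Running time.* Fix a cell and a member $j$. Computing the products $\xi_{l,b}\cdot u_j$ costs $O(KBD)$. Since $\alpha_j$ is nonincreasing along each branch, the nodes that store $j$ can be found by a search from the root, at cost $O(B)$ per node. As $\mathbb E\Lambda_j(v)=1$, their expected number at depth $l$ is at most

$$SNq_j\sum_{v\in\{1,\dots,B\}^l}\frac1{n(v)}\le SNq_j(1+\ln B)^l .$$

Summing over depths, sources, and partitions gives $CN^{1+C\theta}$.

At the leaf $v$ chosen by source $i$,

$$e_{ij}(A_i)=\frac{q_j\Lambda_j(v)}{q_i\Lambda_i(v)}.$$

The weights therefore depend on $i$ only through a common factor. One table of cumulative sums per nonempty leaf serves all the sources that reach it. Sorting the entries and drawing from the tables adds only a factor polynomial in $L$.

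*2) Law of the anchor.* Extend each list $(\xi_{l,b},\tau_{l,b})$ to all $b\ge1$. Let $v=(b_1,\dots,b_K)$ consist of the minimizers for source $I$ without the restriction $b\le B$. Given $I$, $Z$, and the partitions, Section II-C applies independently at each level, with $P=\mathcal N(u_I/K,I_D/K)$. Consequently

$$W_l=y(v_l)-(l/K)u_I$$

is a random walk with independent $\mathcal N(0,I_D/K)$ steps, and it is independent of $(I,Z)$. Set $A=W_K$. Section II-C also gives

$$\mathbb Eb_l\le1+e^{R^2/K}\le2N^\theta,\qquad\mathbb E\frac{n(v_l)}{\Lambda_I(v_l)}\le2^l.\tag{21}$$

Let $\mathcal E$ be the event that all $b_l\le B$ and that the home cell of $I$ contains every source within distance $r$ of $s_I$. Then $\Pr(\mathcal E^c)\le4\eta$, and $A_I=A$ on $\mathcal E$.

*3) Most of the posterior mass is sampled well.* Put $X=\rho Z+\bar\rho A$, so that $(I,s_I+X)$ is a sampled target. Write

$$P_j=\frac{e_{Ij}(X)}{F_I(X)},\qquad P'_j=\frac{e_{Ij}(A)}{F_I(A)},\qquad\alpha_j=\alpha_j(v).$$

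Here $\Lambda_j$ and $\alpha_j$ are defined for all $j$ using the center of the home cell of $I$. Call $j$ *good* if

$$\|\Delta_{Ij}\|\le r,\qquad\alpha_j\ge\min(1,\eta^{-2}P_j),\qquad P_j\le2\Gamma^2P'_j.\tag{22}$$

Let $P_{\rm bad}$ be the sum of $P_j$ over the other indices. We claim that $\mathbb EP_{\rm bad}\le C\eta$. Draw $J$ with probabilities $P_j$, using fresh randomness, and put $\Delta=\Delta_{IJ}$. We must show that $J$ is good with probability at least $1-C\eta$.

Gaussian regression gives $W_l=(l/K)\bar\rho X+V_l$. The vector $V_l$ is centered Gaussian with covariance at most $I_D$, and it is independent of $(I,X,J)$. Each of the following statements fails with probability at most $C\eta$:

- $\|\Delta\|\le r$, by (7).
- $|X\cdot\Delta_{Ij}|\le2\sqrt L\,\|\Delta_{Ij}\|$ for all $j$, by a union bound.
- $|V_l\cdot\Delta|\le4\theta\sqrt L\,\|\Delta\|$ for all $l$, because $2KN^{-8\theta^2}\le C\eta$.
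- $q_I\ge\eta/N$ and $q_J\ge\eta/N$, because both labels have law $q$.
- $n(v_l)/\Lambda_I(v_l)\le2^{K+1}/\eta$ for all $l$, by (21).

Suppose that they all hold, and put $\ell=X\cdot\Delta-\|\Delta\|^2/2$. Then

$$\ln\frac{\Lambda_J(v_l)}{\Lambda_I(v_l)}=W_l\cdot\Delta-\frac l{2K}\|\Delta\|^2=\frac lK\,\ell-\frac lK(1-\bar\rho)X\cdot\Delta+V_l\cdot\Delta.\tag{23}$$

Since $1-\bar\rho\le\theta^2$, the last two terms have total magnitude at most $8\theta^2L+16\theta L\le\ln\Gamma$. Using $q_Je^\ell=q_Ie_{IJ}(X)$, we obtain for every $l$

$$SNq_J\frac{\Lambda_J(v_l)}{n(v_l)}\ge\eta^{-3}Nq_J\min(1,e^\ell)\ge\eta^{-2}\min(1,e_{IJ}(X))\ge\eta^{-2}P_J .$$

This is the second condition in (22).

Taking $l=K$ in (23) shows that $e_{IJ}(X)\le\Gamma e_{IJ}(A)$, except with probability $C\eta$. If $F_I(X)>2\Gamma F_I(A)$, then the indices violating this inequality carry at least half of the mass of $(P_j)$. Hence

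$$\Pr\{F_I(X)>2\Gamma F_I(A)\}\le C\eta .$$

The triples $(I,X,A)$ and $(I,A,X)$ have the same law, so also $F_I(A)\le2\Gamma F_I(X)$, except with probability $C\eta$. Together with the bound on $e_{IJ}(X)$, this gives the third condition in (22) and proves the claim.

*4) Sampling error.* Condition on $I$, $Z$, the partitions, and the lists, and suppose that $\mathcal E$ holds. The indicators $\iota_j=\mathbf 1\{\omega_j\le\alpha_j\}$ are independent with means $\alpha_j$. Put

$$H'=\sum_{j\text{ in the cell}}\frac{\iota_jP'_j}{\alpha_j},\qquad H=\sum_{j\text{ good}}\frac{\iota_jP_j}{\alpha_j}.$$

Both have mean at most one. Each $j_m$ equals $j$ with probability $\iota_jP'_j/(\alpha_jH')$, and (19) becomes

$$\frac{\hat F_I(X)}{F_I(X)}=\frac{H'}M\sum_{m=1}^M\mathbf 1\{\|\Delta_{Ij_m}\|\le r\}\frac{P_{j_m}}{P'_{j_m}}.\tag{24}$$

The contribution to (24) of the indices that are not good is nonnegative and has mean at most $P_{\rm bad}$.

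Given the indicators, the contribution of the good indices has mean $H$. By the third condition in (22), its variance is at most $2\Gamma^2HH'/M\le\eta^2HH'$. Its mean absolute deviation from $H$ is therefore at most $\eta\,\mathbb E\sqrt{HH'}\le\eta$.

Finally, $H$ has mean $1-P_{\rm bad}$, and the second condition in (22) gives

$$\operatorname{Var}H=\sum_{j\text{ good}}P_j^2(1/\alpha_j-1)\le\eta^2 .$$

Let $d=|\hat F_I(X)/F_I(X)-1|$. Combining these bounds and removing the conditioning,

$$\mathbb E[d\,\mathbf 1_{\mathcal E}]\le2\,\mathbb EP_{\rm bad}+2\eta\le C\eta.\tag{25}$$

*5) Passing to logarithms.* First suppose that $\psi_I(X)\le2L$. On $\mathcal E\cap\{d\le1/2\}$, the squared error in (20) is at most $4d^2\le2d$. The complementary event has probability at most $C\eta$, and on it the squared error is at most $4L^2$. If instead $\psi_I(X)>2L$, the squared error is at most $\psi_I(X)^2$. By (6), this case contributes at most $CL^2/N$. Together with (25), these bounds prove (20). ∎

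### C. The Complete Transform

---

**Algorithm 2: Gauss transform at sampled targets**

- **Preprocessing:** Run $\lceil1/\eta\rceil$ independent rounds of Algorithm 1.
- **Query** $(i,t)$**:**
  - Set $z=t-s_i$.
  - For $m=0,\dots,p$, let $\bar\psi_m$ be the average over the rounds of $\hat\psi_i(\rho_mz+\bar\rho_mA_i)$, with $\rho_m$ as in (16).
  - Return $\hat G_q(i,t)=q_i\,\phi(z)\exp\big(\sum_mc_m\bar\psi_m\big)$.

---

*Proof of Theorem 1:* The preprocessing time follows from Theorem 3. A query costs $O(DMp/\eta)\le CDN^{C\theta}$.

Given $(I,Z)$, the values $\psi_I(\rho_mZ+\bar\rho_mA)$ from different rounds are independent and have mean $U_{\rho_m}\psi_I(Z)$. By (6), their average has mean square error at most $CL^2\eta$. By (20) and Minkowski's inequality, it follows that

$$\big(\mathbb E(\bar\psi_m-U_{\rho_m}\psi_I(Z))^2\big)^{1/2}\le CLN^{-3\theta^2}.$$

We have $p\le2\theta^3L$ and $\theta\ln(2e/\theta)\le1$, so Proposition 1 gives $\sum_m|c_m|\le N^{2\theta^2}$. Combining this with (17), the left side of (11) is at most

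$$\frac{4(L+2)^{3/4}}{\theta^3L}+CLN^{-\theta^2}.$$

Since $\theta^2L\ge L^{5/6}$, this is at most $C\theta^{-3}L^{-1/4}$. ∎

## VI. EXAMPLES

The constants above are too large for a useful numerical test. We give instead two analytical examples that show the limits of the bounds. In both, the strengths are equal and $a=\sqrt{2L}$.

### A. Example 1: The Bound (13) Is Sharp

Let $D=N$, and let $s_j$ be $a$ times the $j$th coordinate vector. The true label has posterior probability

$$P_I=\big(1+\Xi\,e^{-aZ_I-a^2}\big)^{-1},\qquad\Xi=\sum_{j\ne I}e^{aZ_j},$$

where $Z_j$ now denotes a coordinate of $Z$. We have $\mathbb E\Xi\le e^{a^2}$, and $\max_{j\ne I}Z_j\ge a-1$ with probability $1-o(1)$. Hence $|\ln\Xi-a^2|\le a$ with probability $1-o(1)$.

Since $Z_I$ is independent of $\Xi$, the event $|aZ_I+a^2-\ln\Xi|\le1$ has probability at least $1/(Ca)$. On this event, the $I$th diagonal entry of $\Sigma(T)$ is $a^2P_I(1-P_I)\ge a^2/6$. Therefore $\mathbb E\|\Sigma(T)\|_F^2\ge L^{3/2}/C$.

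### B. Example 2: Higher Accuracy Would Give Exact Nearest Neighbors

Let $y_1,\dots,y_N$ be independent uniform unit vectors in dimension $D=\lceil L^4\rceil$, and let $Z$ be an independent standard normal query. Its nearest neighbor is $j^*=\arg\max_jZ\cdot y_j$. We show that a data structure satisfying (11) with $\varepsilon=L^{-5}$ would find $j^*$ with probability $1/2-o(1)$, at a polylogarithmic multiple of its cost.

Take $s_j=ay_j$ and $T=s_I+Z$, with $I$ uniform. The posterior at $T$ is proportional to $\exp(aZ\cdot y_j+a^2y_I\cdot y_j)$. With probability $1/2$, the term $j=I$ is at most $N^2$. With probability $1-o(1)$, the following also hold:

- $|y_i\cdot y_j|\le3L^{-3/2}$ for all $i\ne j$.
- $\sum_je^{aZ\cdot y_j}\le LN^2$, by Markov's inequality.
- $Z\cdot y_{j^*}\ge a-(\ln L)/a$.

The last statement follows from Slepian's comparison with standard normals of common correlation $3L^{-3/2}$, whose maximum is $a-(\ln L)/(2a)+O(1/a)$ in probability. When all these events occur, $j^*$ has posterior mass at least $1/(2L^2)$.

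Assign the sources independently to $\lceil L^3\rceil$ random classes. With probability $1-O(1/L)$, the rest of the class of $j^*$ has mass at most $1/(8L^2)$. For each class and each binary digit, use the construction of Corollary 1 to estimate the mass of the members whose index has that digit equal to one. By Chebyshev's inequality, all $O(L^4)$ estimates are within $1/(8L^2)$, except with probability $O(L^8\varepsilon^2)=o(1)$. Thresholding at $5/(16L^2)$ gives one candidate per class, and $j^*$ is among them. The candidates can then be checked directly.

We know of no exact search structure for this problem with almost linear preprocessing and query time $N^{o(1)}$. The reduction thus identifies an obstacle to improving (11) beyond a fixed power of $\ln N$, although it is not an unconditional lower bound.

## VII. CONCLUSION

A Gaussian mixture with a common covariance can be evaluated at its own labeled samples in almost linear time, with relative error vanishing in probability, in every dimension and at every noise level. The truncation order and the other parameters do not depend on the dimension or on the arrangement of the sources. The same running time holds for the weights of one MPF step when $\chi$ and $N/N_{\rm eff}$ are bounded. It remains open to obtain practical constants, to find the best power of $\ln N$ in the error, and to weaken the condition on $\chi$.

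## APPENDIX I
## PROOF OF PROPOSITION 1

From (16), $|c_m|\le(p/\theta)^p/(m!\,(p-m)!)$. Hence $\sum_m|c_m|\le(2p/\theta)^p/p!\le(2e/\theta)^p$.

The $c_m$ are the Lagrange coefficients for evaluation at one, so $\kappa_n=1$ for $n\le p$. For $|x|<1$, put

$$g(x)=\sum_{n\ge0}(1-\kappa_n)x^n=\frac1{1-x}-\sum_m\frac{c_m}{1-\rho_mx}.$$

The function $g(x)(1-x)\prod_m(1-\rho_mx)$ is a polynomial of degree at most $p+1$. It vanishes to order $p+1$ at zero, and its value at one is $\prod_m(1-\rho_m)$. Therefore

$$g(x)=\frac{x^{p+1}}{1-x}\prod_m\frac{1-\rho_m}{1-\rho_mx}.$$

The product is the probability generating function of a sum $Y$ of independent geometric variables. Thus $1-\kappa_n=\Pr\{Y\le n-p-1\}\in[0,1]$. ∎

## APPENDIX II
## PROOF OF PROPOSITION 2

We first build a sparse graph by hashing [20], [21]. Put $h=r/\theta$, and consider the hash $x\mapsto\lfloor(g\cdot x+b)/h\rfloor$, where $g$ is standard normal and $b$ is uniform on $[0,h]$. Two points within distance $r$ collide with probability at least $1-\theta$. Two points farther apart than $3h$ collide with probability at most $\Pr\{|g_1|\le1/3\}<1/e$. After concatenating $\lceil2L\rceil$ independent hashes, these probabilities are at least $N^{-3\theta}$ and at most $N^{-2}$, respectively.

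In each bucket, choose a representative and join it to every member within distance $6h$. Suppose that $\|\Delta_{ij}\|\le r$. With probability at least $N^{-3\theta}-1/N\ge N^{-3\theta}/2$, the bucket of $i$ contains $j$ and no source farther than $3h$ from $s_i$. In that case $i$ and $j$ are within two edges of each other. Take the union of $\lceil6LN^{3\theta}\rceil$ independent such graphs. For fixed $i$, every source within distance $r$ is then within two edges, except with probability $N^{-2}$.

We next partition the graph by exponential shifts [22]. Give each vertex $u$ an independent exponential variable $E_u$ of rate $\theta L$. Assign each vertex $x$ to the center $u$ that maximizes $E_u-\operatorname{dist}(u,x)$, where $\operatorname{dist}$ counts edges. This takes one shortest-path computation. If some $E_u$ exceeds $3/\theta$, which has probability at most $N^{-2}$, use the partition into singletons instead. Otherwise the chosen center satisfies $\operatorname{dist}(u,x)\le E_u\le3/\theta$, so $\|s_x-s_u\|\le18h/\theta=R$.

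If the winner at $i$ leads by more than four, then all vertices within two edges of $i$ have the same winner. For every real $x$,

$$\Pr\{E_u>x+4\}\ge N^{-4\theta}\Pr\{E_u>x\}.$$

Conditioning on the other variables and summing over $u$ shows that such a lead occurs with probability at least $N^{-4\theta}$. Allowing for the singleton case, one cell contains the two-edge neighborhood of $i$ with probability at least $N^{-4\theta}/2$.

Generate $\lceil2LN^{4\theta}\rceil$ independent partitions. One of them succeeds for $i$, except with probability $1/N$. In each partition, two passes over the edges identify all the vertices for which it succeeds. Let the home cell of $i$ be its cell in the first successful partition, or in the first partition if there is none. The total failure probability is at most $2/N$, and the total time is at most $CDN^{1+C\theta}$. ∎

## REFERENCES

[1] R. Mittelman and E. L. Miller, "Nonlinear filtering using a new proposal distribution and the improved fast Gauss transform with tighter performance bounds," *IEEE Trans. Signal Process.*, vol. 56, no. 12, 2008.

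[2] M. Klaas, N. de Freitas, and A. Doucet, "Toward practical $N^2$ Monte Carlo: The marginal particle filter," in *Proc. UAI*, 2005.

[3] L. Greengard and J. Strain, "The fast Gauss transform," *SIAM J. Sci. Stat. Comput.*, vol. 12, no. 1, pp. 79–94, 1991.

[4] C. Yang, R. Duraiswami, N. A. Gumerov, and L. Davis, "Improved fast Gauss transform and efficient kernel density estimation," in *Proc. ICCV*, 2003.

[5] A. Aggarwal and J. Alman, "Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation," arXiv:2205.06249, 2022.

[6] M. Charikar and P. Siminelakis, "Hashing-based-estimators for kernel density in high dimensions," in *Proc. FOCS*, 2017.

[7] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis, "Kernel density estimation through density constrained near neighbor search," in *Proc. FOCS*, 2020.

[8] A. Backurs, P. Indyk, C. Musco, and T. Wagner, "Faster kernel matrix algebra via density estimation," in *Proc. ICML*, 2021.

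[9] R. Shah, S. Silwal, and H. Xu, "Even faster kernel matrix linear algebra via density estimation," arXiv:2510.02540, 2025.

[10] T. Wagner, "New bounds for kernel sums via fast spherical embeddings," arXiv:2605.01263, 2026.

[11] A. Backurs, P. Indyk, and L. Schmidt, "On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks," in *Proc. NeurIPS*, 2017.

[12] K. Gatmiry, J. Kelner, and H. Lee, "Learning mixtures of Gaussians using diffusion models," arXiv:2404.18869, 2024.

[13] A. Dytso, R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor, and S. Shamai, "On the minimum mean $p$-th error in Gaussian noise channels and its applications," arXiv:1607.01461, 2016.

[14] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the statistical complexity of sample amplification," arXiv:2201.04315, 2022.

[15] A. Becker, L. Ducas, N. Gama, and T. Laarhoven, "New directions in nearest neighbor searching with applications to lattice sieving," in *Proc. SODA*, 2016.

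[16] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten, "Optimal hashing-based time-space trade-offs for approximate near neighbors," in *Proc. SODA*, 2017.

[17] G. Flamich, M. Havasi, and J. M. Hernández-Lobato, "Compressing images by encoding their latent representations with relative entropy coding," in *Proc. NeurIPS*, 2020.

[18] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[19] A. De, E. Mossel, and J. Neeman, "Junta correlation is testable," in *Proc. FOCS*, 2019.

[20] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni, "Locality-sensitive hashing scheme based on $p$-stable distributions," in *Proc. SoCG*, 2004.

[21] S. Har-Peled, P. Indyk, and A. Sidiropoulos, "Euclidean spanners in high dimensions," in *Proc. SODA*, 2013.

[22] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. SPAA*, 2013.
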